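# Non-Adaptive 20 Questions Target Localization in Almost Every Base Close to 1

Claude

*Autonomous unpublished manuscript*

## Abstract

A target $X$, uniform on $[0,1]$, is to be located from $n$ noisy answers to questions fixed in advance. Repeating the dyadic questions, as the Aurelian policy does, gives a mean squared error $\exp(-\Theta(\sqrt n))$. We change the base instead: question $j$ asks for the first binary digit of the fractional part of $\beta^j(1+X)$, and is asked once. There is an absolute constant $\beta_0>1$ with the following property. For almost every $\beta\in(1,\beta_0)$ and every memoryless noise with cutoff rate $R_0\ge 3\ln\beta$, the error is $\beta^{-2n+o(n)}$, as it is with truthful answers. When $R_0\le 3\ln\beta_0$, these policies come arbitrarily close to the random coding exponent $2R_0/3$. In the limit of very noisy answers, their exponent is asymptotically optimal among all non-adaptive policies. We do not compute $\beta_0$ or exhibit an explicit base.

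## 1. Introduction

Suppose that a target $X$, uniform on $[0,1]$, must be located by asking whether it lies in each of $n$ sets chosen in advance. With truthful answers, the dyadic policy [2], which asks for the successive binary digits of $X$, has mean squared error of order $4^{-n}$. With noisy answers, the first digit alone contributes a constant error. Variani, Lahouel, Bar-Hen and Jedynak [1] protect the digits by repetition, and their Aurelian policy reaches $\exp(-\Theta(\sqrt n))$. They ask whether exponential decay is possible without adaptivity, and conjecture that their policy is optimal.

Random coding refutes that conjecture [3, 4]. Cutting $[0,1]$ into $e^{nh}$ cells and giving each a random word of answers yields

$$E(X-\hat X_n)^2\le \exp\big(-n\min\{2h,\;R_0-h\}+o(n)\big),\tag{1}$$

where $R_0$ is the cutoff rate of the noise. The choice $h=R_0/3$ gives the exponent $2R_0/3$. For the white Gaussian channel, Burnashev [5] proved that the corresponding exponent is optimal. These random questions have none of the structure of the dyadic ones. Can a policy as simple as the dyadic policy do equally well?

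We show that it can, when $h$ is small. Question $j=0,1,2,\dots$ is

$$\text{“is the fractional part of }\beta^j(1+X)\text{ less than }1/2\text{?”}$$

For $\beta=2$ this is the dyadic policy. We prove that it satisfies (1), with $h=\ln\beta$ and no loss in the exponent, for almost every $\beta$ below an absolute constant $\beta_0>1$. The policy uses no code and no repetition, and it does not depend on $n$. The exponent in (1) is known. What is new is that a single geometric progression of square waves attains it.

Multi-scale signals have been studied as chaotic analog codes [7, 8] and as models of grid cells [9]. The difficulty in analysing ours is that one bad difference $\xi=x-x'$ supplies a rival to a whole interval of targets. We must therefore control $\xi\beta^j \bmod 1$ for *every* $\xi$. The Erdős–Kahane argument [10, 11] only keeps a small fraction of these points away from $0$. Peres and Schlag [12] obtained sharp estimates for related products, under a transversality condition that fails near $\beta=1$. Our proof uses the restricted projection theorem of Gan, Guo and Wang [13] and Shmerkin's theorem on self-similar measures [14].

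## 2. The equivalent transmission problem

A non-adaptive policy encodes $x$ as the word of true answers $b_0(x),\dots,b_{n-1}(x)\in\{-1,1\}$. The word passes through a memoryless channel whose output has density $f_0$ or $f_1$ according to the input. The output alphabet is arbitrary. Put

$$z=\int\sqrt{f_0f_1},\qquad R_0=\ln\frac{2}{1+z}.$$

The distortion $D_n$ is the least mean squared error of an estimator of $X$ from the $n$ outputs.

Let $r=(f_1-f_0)/(f_1+f_0)$, regarded as a random variable under the density $(f_0+f_1)/2$. We call the channel *$\kappa$-noisy* if

$$E\frac{|r|^3}{1-|r|}\le\kappa\, Er^2 .$$

A binary symmetric channel with crossover $p<1/2$ qualifies with $\kappa=(1-2p)/(2p)$. Gaussian answers $N(\pm a,1)$ qualify with $\kappa=O(a)$ as $a\to0$.

## 3. End-to-end distortion

Write $\sigma_j=b_j(x)b_j(x')$. All proofs are in the Appendix.

**Proposition 1.** *Suppose that $[0,1]$ splits into $N$ intervals, called cells, on which the true answers are constant. Let $\mathcal C$ contain one point of each cell. For $0\le\gamma\le e^{R_0}-1$,*

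$$\frac1{12N^2}\le D_n\le(1+\gamma)^{-n}\sum_{x'\in\mathcal C}\int (x-x')^2\prod_{j<n}(1+\gamma\sigma_j)\,dx .$$

The next bound transfers Burnashev's theorem to our channels. It serves as the benchmark.

**Theorem 1.** *There are absolute constants $\kappa_0,C>0$ such that, over a $\kappa$-noisy channel with $\kappa\le\kappa_0$, every sequence of non-adaptive policies satisfies*

$$\liminf_{n\to\infty}\frac{\ln D_n}{n}\ge-(1+C\kappa)\frac{2R_0}{3}.$$

## 4. The base-β coding scheme

Let $s(y)=1$ if the fractional part of $y$ is less than $1/2$, and $s(y)=-1$ otherwise.

**Definition 1.** The *base-$\beta$ policy* is $b_j(x)=s(\beta^j(1+x))$, for $j\ge0$.

Write $h=\ln\beta$ and $e(y)=e^{2\pi iy}$. For $\xi\neq0$, let $k(\xi)$ be the integer with $1\le|\xi|\beta^{k(\xi)}<\beta$. We need two properties of a typical base. The first says that every orbit is roughly equidistributed from time $k(\xi)$ on.

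**Lemma 1.** *For each $\varepsilon>0$ there is $\beta_1>1$ with the following property. For almost every $\beta\in(1,\beta_1)$ there is $K$ such that, for all real $\xi\ne0$ and all integers $k(\xi)\le t_0<\dots<t_m$,*

$$\sum_{i=1}^m\Big|\sum_{t_{i-1}\le j<t_i}e(\xi\beta^j)\Big|\le\varepsilon\,(t_m-k(\xi))+Km .$$

The second says that the answers behave like independent signs, provided that large correlations are capped.

**Lemma 2.** *There is $\beta_2>1$ such that the following holds for almost every $\beta\in(1,\beta_2)$, every $\gamma\in[0,\beta^3-1]$, all large $L$, and all $M\ge M_0(\beta,\gamma,L)$. For any signs $\zeta_j$, put*

$$F(y)=\prod_{w=0}^{M-1}\min\Big\{\beta^{L/8},\ \prod_{wL\le j<(w+1)L}\big(1+\gamma\zeta_js(\beta^jy)\big)\Big\}.$$

*Then $\int_I\sup_{|y'-y|\le\beta^{-ML}}F(y')\,dy\le8^M$ for every interval $I$ of length $1$.*

The loss $8^M$ is negligible when $L$ is large. The loss $\varepsilon$ in Lemma 1 is not negligible at a fixed base. We use Lemma 1 only to show that stretches exceeding the cap are rare enough to pay for themselves, so $\varepsilon$ does not appear in the main result.

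**Theorem 2.** *There are an absolute constant $\beta_0>1$ and a set $\mathcal B\subset(1,\beta_0)$ of full Lebesgue measure such that, for every $\beta\in\mathcal B$ and every channel, the base-$\beta$ policy satisfies*

$$\limsup_{n\to\infty}\frac{\ln D_n}{n}\le-\min\{2\ln\beta,\ R_0-\ln\beta\}.$$

*If $3\ln\beta\le R_0$, then $\frac1n\ln D_n\to-2\ln\beta$.*

**Corollary 1.** *If $0<R_0\le3\ln\beta_0$, the exponent of the base-$\beta$ policy tends to $2R_0/3$ as $\beta$ increases to $e^{R_0/3}$ within $\mathcal B$. Over a $\kappa$-noisy channel with $\kappa$ small enough, this limit is at least $1-C\kappa$ times the exponent of any sequence of non-adaptive policies.*

The corollary follows from the two theorems, since $R_0\le\kappa^2$ by (2) below.

## 5. Non-uniform distribution

The upper bound of Proposition 1 is proved for a maximum likelihood estimator, which ignores the prior. The upper bound of Theorem 2 therefore holds for every prior with bounded density on $[0,1]$, with the same questions and estimator. Unlike the construction in [1], this does not require the distribution function to be known. If the density is also bounded away from zero on some interval, the lower bounds apply to that interval after rescaling. Both theorems and the corollary then hold unchanged.

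## 6. Conclusion

Replacing base $2$ by a typical base close to $1$ makes the dyadic policy exponentially accurate without repetition. When the answers are noisy enough, it matches the random coding exponent, and in the very noisy limit it is asymptotically optimal. We leave open an explicit good base, the largest admissible $\beta_0$, an efficient decoder, and the exact optimal exponent at a fixed noise level.

## 7. Appendix

Auxiliary notation is local to each subsection. The constant $C$ may change from line to line.

### 7.1 Proof of Proposition 1

Given its cell, $X$ is uniform on that cell and independent of the outputs. Hence $D_n\ge\sum|\text{cell}|^3/12\ge1/(12N^2)$.

For the upper bound, output a point of $\mathcal C$ of maximum likelihood. If $x'$ is output when the target is $x$, then $x'$ is at least as likely as $x$. By the Bhattacharyya bound, this has probability at most $z^{\#\{j:\sigma_j=-1\}}$. Finally, $z\le(1-\gamma)/(1+\gamma)$. ∎

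### 7.2 Proof of Theorem 1

Let $v=Er^2$, which we may assume positive. We have $Er=0$ and $v^{3/2}\le E|r|^3\le\kappa v$. Also $z=E\sqrt{1-r^2}\in[1-v,1-v/2]$. Thus

$$v/4\le R_0\le v\le\kappa^2.\tag{2}$$

We use Lindeberg's replacement method. Take independent copies $r_j$ of $r$ and put $\Lambda(x)=\prod_j(1+b_j(x)r_j)$. The mean posterior variance is $D_n=E\Phi$, where

$$\Phi=\frac{\iint(x-x')^2\Lambda(x)\Lambda(x')\,dx\,dx'}{2\int\Lambda(x)\,dx}.$$

As a function of one variable $r_j=y$, with the others fixed,

$$\frac{\Phi(y)}{\Phi(0)}=\frac{1+\alpha y+\alpha'y^2}{1+my}=1+(\alpha-m)y+\frac{cy^2}{1+my},$$

where $|\alpha|\le2$, $|\alpha'|,|m|\le1$ and $c=\alpha'-m(\alpha-m)\in[-4,4]$. The expectation of this ratio is $1+cv+O(\kappa v)$.

For Gaussian answers $Y\sim N(\pm\sqrt v,1)$ we have $r=\tanh(\sqrt vY)$. The expectation is then $1+cv+O(v^{3/2})$, which is also $1+cv+O(\kappa v)$. Replacing the answers one at a time, the Gaussian distortion $D_n'$ of the same policy satisfies $D'_n\le e^{C\kappa vn}D_n$.

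Burnashev's theorem ([5]; see also [6, eq. (20)]) concerns a parameter in $[0,1]$ sent with energy at most $A$ in unit white Gaussian noise. It states that the worst-case mean squared error is at least $e^{-A/6-o(A)}$.

To pass to the worst case, choose a compact $G\subset[0,1]$ with $|G|\ge1/3$ on which the conditional Gaussian risk is at most $2D'_n$. The map $\psi(x)=|G\cap(-\infty,x]|/|G|$ is $3$-Lipschitz and sends $G$ onto $[0,1]$. Encode a parameter by its least preimage in $G$, and decode by $\psi(\hat X_n)$. This scheme has energy $nv$ and worst-case risk at most $18D_n'$. Therefore $D'_n\ge e^{-nv/6-o(n)}$, and (2) finishes the proof. ∎

### 7.3 Proof of Lemma 1

#### 7.3.1 Fourier decay along the moment curve

Let $d\ge3$ and $g(v)=(1,v,v^2/2!,\dots,v^{d-1}/(d-1)!)$. For each $v$ in a $\delta$-net of $[-1,1]$, tile $\mathbb R^d$ by $\delta\times\delta\times1\times\dots\times1$ boxes whose short sides span the plane of $g(v)$ and $g'(v)$. We use the following case of [13, Theorem 2.1].

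> Let $0<\alpha<2$ and $\tau>0$. Let $\mu$ be a finite measure on the unit ball with $\mu(B(y,r))\le Kr^\alpha$ for all $y,r$. If a family of the boxes covers each point of the support of $\mu$ at least $\delta^{\tau-1}$ times, then it has at least $c_{\tau,d,\alpha}K^{-1}\mu(\mathbb R^d)\,\delta^{-1-\alpha+C_d\sqrt\tau}$ members.

Write $\hat\mu(\omega)=\int e(\omega\cdot y)\,d\mu(y)$.

**Lemma 3.** *There is $\theta=\theta(d)\in(0,1/20)$ such that the following holds for small $\delta$. Let $\mu$ be a probability measure on $B(0,1/2)$ with $\mu(B(y,r))\le\delta^{-1/30}r^2$ for all $y$ and $r\ge\delta$. Then the set*

$$E=\{v\in[0,1]:\ |\hat\mu(\lambda g(v))|>\delta^\theta\text{ for some }\lambda\in[1/\delta,2/\delta]\}$$

*has measure at most $\delta^\theta$.*

*Proof.* Convolve $\mu$ with the uniform law on a ball of radius $\delta/100$. This multiplies the Fourier coefficients in question by at least $0.9$. The new measure satisfies the quoted hypothesis with $\alpha=2-1/30$ and $K=C\delta^{-1/30}$.

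Call a box *heavy* if its mass is at least $\delta^{2-1/10}$. There are at most $C\delta^{-1-\alpha+1/15}$ heavy boxes. Let $F$ be the set of points lying in at least $\delta^{\tau-1}$ of them. Applying the quoted theorem to $\mu$ restricted to compact subsets of $F$ gives

$$\mu(F)\le C\delta^{1/30-C_d\sqrt\tau}\le C\delta^\tau$$

for a small $\tau=\tau(d)$. The total mass of the heavy boxes, averaged over the net, is therefore at most $C\delta^\tau$. Call a net point *good* if its heavy boxes have total mass at most $\delta^{\tau/2}$. Cut $[0,1]$ into intervals of length $\delta^{2/3}$. By Markov's inequality, those containing no good point have total length at most $C\delta^{\tau/2}$.

Fix $\theta<\min\{\tau/2,1/20\}$. Let $I$ be one of the intervals, containing a good point $v_0$. Take $\delta$-separated points $v_1,\dots,v_M\in E\cap I$, with corresponding $\lambda_i$, and put

$$\omega_i=\lambda_i\big(g(v_0)+(v_i-v_0)g'(v_0)\big)=\lambda_ig(v_i)+O(\delta^{1/3}).$$

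The pairs $(\lambda_i,\lambda_i(v_i-v_0))$ are $1/2$-separated, so the $\omega_i$ are separated by a constant.

Remove the heavy boxes of $v_0$, and project the remaining measure onto the plane of $g(v_0),g'(v_0)$. The resulting measure $\nu$ gives mass at most $C\delta^{2-1/10}$ to every $\delta$-square, and $|\hat\nu(\omega_i)|\ge\delta^\theta/2$.

Smooth $\nu$ on a disc of radius $c\delta$, with $c$ a small constant. We get a density with bounded support, squared $L^2$ norm at most $C\delta^{-1/10}$, and Fourier transform of modulus at least $\delta^\theta/4$ at each $\omega_i$. Bessel's inequality for separated frequencies gives $M\delta^{2\theta}\le C\delta^{-1/10}$. Hence

$$|E\cap I|\le C|I|\,\delta^{1/3-1/10-2\theta}.$$

Both this exponent and $\tau/2$ exceed $\theta$. Summing over $I$ proves the lemma. ∎

#### 7.3.2 Reduction to one pattern of windows

Let $0<\varepsilon<1$. It suffices to prove Lemma 1 with $2\varepsilon$ in place of $\varepsilon$. Set

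$$q=\lceil24/\varepsilon\rceil,\qquad Q=q(q+1),\qquad d=240q,\qquad \theta=\theta(d).$$

Choose an integer $T$ large in terms of these constants. Let $L\ge e^T$ be an integer, and write $\beta=e^{u/L}$ with $u\in[1,2]$. As $L$ varies, these ranges cover an interval $(1,\beta_1)$.

*Window $i$* is the set $\{i,i+1/L,\dots,i+(L-1)/L\}$. It is *biased* for $(\xi,u)$ if the mean of $e(\xi e^{ut})$ over its points $t$ has modulus at least $\varepsilon$. A set $W\subset\{N,N-T,N-2T,\dots\}\cap[0,N]$ is *dense at $N$* if

$$|W\cap[y,N]|\ge\frac{\varepsilon(N-y)}{2T}\qquad(0\le y\le N).$$

**Claim.** *Let $N$ be large and $W$ dense at $N$. The set of $u\in[1,2]$ for which some $\xi\in[1,2]$ makes every window of $W$ biased has measure at most $2e^{-\theta N}$.*

Assume the claim. There are at most $2^{N/T+1}$ sets $W$, and we may suppose $(\ln2)/T<\theta/2$. By Borel–Cantelli, for almost every $u$, such pairs $(\xi,W)$ exist for only finitely many $N$. Fix such a $u$.

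We now use Pliss's argument. Suppose that, for some $\xi\in[1,2]$, at least $\varepsilon m$ of the first $m$ windows in a residue class modulo $T$ are biased. Choose $m'\le m$ to maximize

$$\#\{\text{biased windows among the first }m'\}-\varepsilon m'/2 .$$

Then $m'\ge\varepsilon m/2$. For each $k\le m'$, at least $\varepsilon k/2$ of the last $k$ of these $m'$ windows are biased. The biased ones thus form a set dense at some $N\ge(m'-1)T$. So $m$ is bounded independently of $\xi$.

Consequently at most $\varepsilon N+O(1)$ of the first $N$ windows are biased, uniformly in $\xi\in[1,2]$. By shifting $j$ and conjugating, we may assume $\xi\in[1,\beta)$ in Lemma 1. Complete unbiased windows contribute at most $\varepsilon t_m$. Complete biased windows contribute at most $\varepsilon t_m+O(1)$. Incomplete windows contribute at most $2Lm$. This proves Lemma 1, given the claim.

#### 7.3.3 Proof of the claim

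Draw $Q$ uniform points from each window of $W$, all independently. Let $P(u)=\sum e^{ut}$, summed over the drawn points $t$. If every window of $W$ is biased for $(\xi,u)$, then

$$|E\,e(\xi P(u))|\ge\varepsilon^{Q(N/T+1)}\ge e^{-\theta N/2}\tag{3}$$

for $T$ and then $N$ large. Fix $u_0\in[1,2]$. We show that the vector $Y=(P^{(k)}(u_0))_{0\le k<q}$ is well spread.

*One window.* Let $V=\big(\sum_{l=1}^Q\tau_l^ke^{u_0\tau_l}\big)_{0\le k<q}$, with the $\tau_l$ independent and uniform on $[0,1]$. If $p$ is a nonzero polynomial of degree less than $q$, then $\phi(\tau)=p(\tau)e^{u_0\tau}$ solves $(d/d\tau-u_0)^q\phi=0$. Since $u_0\neq0$, the derivatives $\phi',\dots,\phi^{(q)}$ have no common zero.

By compactness and van der Corput's lemma [15, Ch. VIII], $|\int_0^1e(\phi)|\le C\|p\|^{-1/q}$, uniformly in $u_0$. The characteristic function of $V$ is thus $O(\|p\|^{-q-1})$, so $V$ has bounded density. Rounding the $\tau_l$ down to multiples of $1/L$ moves $V$ by $O(e^{-T})$. For large $T$, the rounded vector therefore lies in any given cube of half-side $2e^{-T/2}$ with probability at most $e^{-qT/3}$.

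*All windows.* For $i\in W$, the binomial theorem gives a linear map $A_i$ with

$$(A_iY)_k=\sum_t(t-i)^ke^{u_0(t-i)},\qquad\|A_i\|_{\infty\to\infty}\le(N+1)^qe^{-u_0i}.$$

Window $i$ contributes a copy of the rounded $V$ to $A_iY$. The lower windows contribute at most $Q\sum_{l\ge1}(lT)^qe^{1-lT}\le e^{-T/2}$ to each coordinate.

Fix a cube of half-side $\varrho\ge1$, and define $y\ge0$ by $e^{u_0y}=\varrho(N+1)^qe^{T/2}$. Suppose $Y$ lies in this cube. Then, for each $i\in W\cap[y,N]$, the contribution of window $i$ lies in a cube of half-side $2e^{-T/2}$ determined by the higher windows. Reveal the windows from the top down. Since $W$ is dense and $q\varepsilon/6\ge4\ge2u_0$,

$$\Pr(Y\in\text{cube})\le e^{-2u_0(N-y)}=\varrho^2(N+1)^{2q}e^{T-2u_0N}.\tag{4}$$

For $y>N$ this bound is trivial.

*Varying $u$.* Put $\rho=e^{-N/(80q)}$, $\delta=e^{-u_0N}/(48Q)$ and

$$Z=\big(\delta\rho^kP^{(k)}(u_0)\big)_{0\le k<d}.$$

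On $[1,2]$ we have $|P^{(k)}(u)|\le12Q(N+1)^ke^{uN}$, so $|Z|\le1/2$ for large $N$. For $r\ge\delta$, apply (4) with $\varrho=r/(\delta\rho^q)$. It shows that $Z$ lies in a given ball of radius $r$ with probability at most

$$C(N+1)^{2q}e^{N/40}r^2\le\delta^{-1/30}r^2 .$$

Lemma 3 therefore applies to the law of $Z$.

Suppose $[u_0,u_0+\rho]\subset[1,2]$. Since $\rho^d=e^{-3N}$, Taylor's formula gives

$$\xi P(u_0+\rho v)=(\xi/\delta)\,Z\cdot g(v)+O(e^{-N/2})\qquad(v\in[0,1],\ \xi\in[1,2]).$$

Outside a set of $v$ of measure at most $e^{-\theta N}$, the left side of (3) is thus at most $2e^{-\theta N}$ for all $\xi\in[1,2]$, and (3) fails. Covering $[1,2]$ by at most $2/\rho$ such intervals proves the claim. ∎

### 7.4 Proof of Lemma 2

#### 7.4.1 Counting near-relations

We use [14, Theorem 6.2].

> Let $\mu$ be the law of $\sum_{i\ge0}d_i\lambda^i$, where $0<\lambda<1$ and the $d_i$ are i.i.d. with finitely many values, of probabilities $p_l$. Suppose that, for some $c>0$ and infinitely many $M$, distinct digit words of length $M$ have partial sums at least $c^M$ apart. Then for every $q>1$, the $L^q$ dimension of $\mu$ is $\min\{1,\ \ln\sum_l p_l^q/((q-1)\ln\lambda)\}$.

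If that dimension exceeds $a$, then $\mu(I)\le|I|^{(1-1/q)a}$ for all short intervals $I$. Letting $q\to\infty$, an interval of length $O(\lambda^M)$ has mass at most $\max\{\lambda,\max_lp_l\}^Me^{o(M)}$.

We check the separation hypothesis. Integer polynomials of degree at most $N$ and height at most $H$ have at most $N(2H+1)^{N+1}$ roots altogether. By Borel–Cantelli, almost every $\beta>1$ is at distance at least $(2H+2)^{-N}$ from all of them, for every $H$ and all large $N$. Jensen's formula, applied to the reversed polynomial, shows that each polynomial has $O_{H,\beta}(1)$ roots of modulus at least $(1+\beta)/2$. Factoring, each nonzero polynomial has modulus at least $c^N$ at $\beta$, with $c=c(H,\beta)>0$.

Fix such a $\beta$. For $P\in\mathbb Z^L$, write $P(\beta)=\sum_{j<L}P_j\beta^j$. Let $u\ge0$ be finitely supported on $\mathbb Z^L$. Apply the theorem with $\lambda=\beta^{-L}$, digits $P(\beta)$, and probabilities proportional to $u(P)$. This gives

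$$\sum_{|\sum_{w<M}\beta^{wL}P^{(w)}(\beta)|\le1}\ \prod_{w<M}u(P^{(w)})\le\max\Big\{\max u,\ \beta^{-L}\sum u\Big\}^Me^{o(M)}.\tag{5}$$

#### 7.4.2 A majorant for one window

In this part $C$ is absolute. Put $d=2\lfloor hL/(6\ln(1/h))\rfloor$ and $a=\operatorname{artanh}\gamma$. If $h$ is below an absolute constant and $L$ is large, then $a\le4h$ and

$$\Big(\frac d{64h^2L}\Big)^{d/2}\ge\beta^{L/8},\qquad\Big(\frac{CL}d\Big)^{2d}\le\beta^L,\qquad\Big(\frac{CL}d\Big)^d\le2^{L/2}.\tag{6}$$

Indeed, as $L\to\infty$ and then $h\to0$, the logarithms of the left sides are asymptotic to $hL/6$, $2hL/3$ and $hL/3$.

For $\sigma\in\{-1,1\}^L$ with sum $m$, we have $\prod(1+\gamma\sigma_j)=e^{am}/\cosh^La$. Define

$$H(\sigma)=\frac2{\cosh^La}\sum_{i=0}^d\frac{(am)^i}{i!}+\Big(\frac{m^2}{dL}\Big)^{d/2}.$$

Since $d$ is even, the Taylor sum is positive, and it is at least $e^{am}$ when $m\le0$. It is at least $e^{am}/2$ when $0\le am\le d/2$, by Markov's inequality for a Poisson variable. When $am>d/2$, the last term is at least $\beta^{L/8}$ by (6). Thus

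$$H(\sigma)\ge\min\Big\{\beta^{L/8},\ \prod_j(1+\gamma\sigma_j)\Big\}.$$

For uniform signs, the odd moments of $m$ vanish and $Em^d\le(dL)^{d/2}$, so $EH\le3$. Since $H\ge0$, it follows that $H=\sum_{|S|\le d}c_S\prod_{j\in S}\sigma_j$ with $|c_S|\le3$. There are at most $(eL/d)^d$ terms.

Next we remove the discontinuities of $s$. Let $\|\cdot\|_*$ be the sum of the moduli of the Fourier coefficients. On the circle minus $\{0,1/2\}$, take a partition of unity $(\vartheta_i)_{i\ge0}$ by tent functions of the distance to $\{0,1/2\}$, with nodes $2^{-i-2}$. Both $\vartheta_i$ and $s\vartheta_i$ have support of measure $O(2^{-i})$ and Lipschitz constant $O(2^i)$. The inequality $\|f\|_*\le\|f\|_1+C(\|f\|_2\|f'\|_2)^{1/2}$ bounds their norms by $C$. Put

$$\Theta_S(y)=\sum_{\sum_{j\in S}i_j\le L}\ \prod_{j\in S}\vartheta_{i_j}(y_j)\in[0,1].$$

This sum has at most $\binom{L+d}{d}$ terms. Hence $\Theta_S$ and $\Theta_S\prod_{j\in S}s(y_j)$ have norms at most $(CL/d)^d$. Moreover,

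$$\int(1-\Theta_S)\le2^{-L/2}\Big(\sum_i2^{i/2}\!\int\vartheta_i\Big)^{|S|}\le C^d2^{-L/2}.$$

For signs $\zeta\in\{-1,1\}^L$, define on the $L$-torus

$$G_\zeta(y)=\sum_{|S|\le d}\Big[c_S\Theta_S(y)\prod_{j\in S}\zeta_js(y_j)+3(1-\Theta_S(y))\Big]\ \ge\ H\big((\zeta_js(y_j))_j\big).$$

For $S\ne\emptyset$, the first term in the bracket has mean zero, because $\Theta_S$ is even in each variable. By (6), $\int G_\zeta\le4$. Since $G_\zeta\ge0$, the function $u(P)=\max_\zeta|\hat G_\zeta(P)|$ is at most $4$. The norm bounds and (6) give $2+\sum u\le\beta^L$.

Keep a finite set of frequencies, including $0$, outside which $u$ sums to at most $1$. Truncate $G_\zeta$ to this set and add $2$. We obtain trigonometric polynomials $G'_\zeta\ge G_\zeta+1$. Their coefficients are bounded by a single finitely supported $u'$, with $\max u'\le6$ and $\sum u'\le\beta^L$.

#### 7.4.3 Integration

Let $\zeta^{(w)}$ be the signs of window $w$. Then

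$$F(y)\le\prod_{w<M}G'_{\zeta^{(w)}}\big((\beta^{wL+j}y)_{j<L}\big).$$

Each $\ln G'_\zeta$ is Lipschitz. Moving $y$ by at most $\beta^{-ML}$ changes the logarithm of the product by at most a constant times $\sum_{w<M}\beta^{(w+1-M)L}$. This is bounded independently of $M$.

Majorize the indicator of $I$ by a translate of a fixed integrable function whose Fourier transform is supported in $[-1,1]$. Expand the product and apply (5) to $u'$. The integral in Lemma 2 is at most $6^Me^{o(M)}$, uniformly in $I$ and the signs. This is at most $8^M$ for large $M$. ∎

### 7.5 Proof of Theorem 2

Shift the target to $[1,2]$, so that $\sigma_j=s(\beta^jx)s(\beta^jx')$. Counting the jumps of the questions, an interval of length $y$ contains at most $C(y\beta^n+n)$ points of $\mathcal C$. Proposition 1 therefore gives $D_n\ge c\beta^{-2n}$.

For the upper bound, take $\ln(1+\gamma)=\min\{R_0,3h\}$. By Proposition 1, it suffices to prove

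$$\sum_{x'\in\mathcal C}\int_1^2(x-x')^2\prod_{j<n}(1+\gamma\sigma_j)\,dx\le\beta^ne^{o(n)}.\tag{7}$$

#### 7.5.1 Constants and a list bound

Choose a Fejér mean $p$ of $s$ and a trigonometric polynomial $\omega\ge|s-p|$ with $\int\omega\le2^{-13}$. Let $A$ bound their degrees. We have $|p|\le1$ and $|\hat p(a)|\le2/(\pi|a|)$, and $\hat p(a)=0$ for even $a$. Also

$$|\sigma_j-p(\beta^jx)s(\beta^jx')|\le\omega(\beta^jx),\tag{8}$$

$$|\sigma_j-p(\beta^jx)p(\beta^jx')|\le\omega(\beta^jx)+\omega(\beta^jx').\tag{9}$$

Set $\eta=2^{-12}/(\|p\|_*^2+\|p\|_*+2\|\omega\|_*)$ and $\varepsilon=\eta^2/14$. These are absolute constants. Choose $\beta_0\le\min\{\beta_1,\beta_2\}$ so that $\beta^3-1\le4h$ on $(1,\beta_0)$. In particular $\gamma\le4h$. Let $\mathcal B$ be the set of bases in $(1,\beta_0)$ satisfying Lemmas 1 and 2, and fix $\beta\in\mathcal B$.

Let $J$ be a union of consecutive *blocks* of $\ell$ indices, starting at $t$. Define

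$$\langle a_j\rangle_J=\frac1{|J|}\sum_{\text{blocks }B\subset J}\Big|\sum_{j\in B}a_j\Big|.$$

For large $\ell$, Lemma 1 gives

$$\langle e(\xi\beta^j)\rangle_J\le7\varepsilon\qquad\text{if }\ t-5|J|\le k(\xi)\le t.\tag{10}$$

For signs $\zeta_j$, let $E(J,\zeta)=\{\xi:\langle\zeta_je(\xi\beta^j)\rangle_J\ge\eta\}$. The following is a form of the Johnson bound.

**Lemma 4.** *Within any interval of length $\beta^{5|J|-t}$, the set $E(J,\zeta)$ is covered by at most $2/\eta^2$ intervals of length $2\beta^{-t}$.*

*Proof.* Take $\beta^{-t}$-separated points $\xi_1,\dots,\xi_M$ of the set in that interval. On each block, Cauchy–Schwarz gives

$$\Big(\sum_i\Big|\frac1\ell\sum_{j\in B}\zeta_je(\xi_i\beta^j)\Big|\Big)^2\le\sum_{i,i'}\Big|\frac1\ell\sum_{j\in B}e((\xi_i-\xi_{i'})\beta^j)\Big|.$$

Average over the blocks and apply (10) to the differences. We get $M^2\eta^2\le M+7\varepsilon M^2$, so $M\le2/\eta^2$. ∎

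#### 7.5.2 The initial resonance

Call $ax+bx'$ a *harmonic* if $(a,b)$ is a nonzero integer vector in $[-A,A]^2$. For each $x'$ we ignore finitely many $x$, so that no harmonic vanishes and $|x-x'|<1$.

Let $\xi_0=a_0x+b_0x'$ be a harmonic of least modulus, and put $m=\min\{n,k(\xi_0)\}$. The vector $(a_0,b_0)$ is primitive. Since $|\xi_0|<1\le x,x'$, its entries are nonzero and of opposite signs. Given $x'$, $(a_0,b_0)$ and $m$, the point $x$ lies in an interval of length $C\beta^{-m}$.

A harmonic $\xi$ whose vector is not parallel to $(a_0,b_0)$ satisfies

$$|\xi-cx'|\le A\beta^{1-m},\qquad c=\frac{a_0b-ab_0}{a_0},\qquad|c|\ge\frac1A.\tag{11}$$

We claim that

$$(x-x')^2\prod_{j<m}(1+\gamma\sigma_j)\le C\beta^m.\tag{12}$$

We may assume $m$ is large. If $(a_0,b_0)=\pm(1,-1)$, the left side is at most $\beta^{2-2m}\beta^{3m}$.

Otherwise, $|a_0/b_0|$ is close to $x'/x\in[1/2,2]$, so $|a_0b_0|$ is even or at least $5$. Sum (9) over $j<m$ and expand in Fourier series. The coefficients of $p(y)p(y')$ at vectors parallel to $(a_0,b_0)$ vanish if $a_0b_0$ is even. If it is odd, their moduli sum to at most

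$$\sum_{l\text{ odd}}\frac4{\pi^2l^2|a_0b_0|}=\frac1{|a_0b_0|}\le\frac15.$$

The two $\omega$ terms have total mean at most $2^{-12}$. Every remaining harmonic has $k(\xi)=O(1)$ by (11), so Lemma 1 bounds its exponential sum by $\varepsilon m+O(1)$. Altogether $\sum_{j<m}\sigma_j\le m/4+O(1)$. As $\gamma\le4h$, (12) follows.

#### 7.5.3 Cutting the remaining indices

Fix a large integer $R$ and a large $L_1$. Choose lengths $L_{r+1}=M_rL_r$ for $r\le R$, with $M_r\ge M_0(\beta,\gamma,L_r)$. Discard fewer than $L_{R+1}$ final indices, at the cost of a constant factor, so that the indices from $m$ on split evenly at all these scales.

The conditional means of $(\sigma_j)$ on these nested partitions have orthogonal differences. So, for some $r\le R$, the means at scales $L_r$ and $L_{r+1}$ have squared distance at most $n/R$. Call the intervals of length $L=L_r$ *windows*, and those of length $\ell=L_{r+1}$ *blocks*.

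A block is *strong* if the mean of $\sigma_j$ on it exceeds $1/64$ in modulus, and *weak* otherwise. Within weak blocks, the windows whose mean exceeds $1/32$ in modulus have total length at most $2^{12}n/R$. On every other window of a weak block, $\prod(1+\gamma\sigma_j)\le\beta^{L/8}$. Imposing the caps of Lemma 2 on any collection of weak blocks therefore costs a factor of at most

$$\beta^{3\cdot2^{12}n/R}.\tag{13}$$

Now remove pieces from the right end, as follows.

- If the last remaining block is weak, remove it as a *short piece*.
- If it is strong, find the least $q\ge1$ such that at least $2^q$ blocks remain and at most a fraction $1/16$ of the last $2^q$ are strong. Remove these as a *long piece*.
- If there is no such $q$, or no block remains, stop.

What remains is an interval $J_0=[m,t_0)$. If it is nonempty, more than a fraction $1/32$ of its blocks are strong, so

$$\langle\sigma_j\rangle_{J_0}\ge2^{-11}.\tag{14}$$

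There are at most $CRn^22^{n/L_1}$ choices of $(a_0,b_0)$, $m$, $r$, $t_0$ and the pieces. We fix one choice and bound its contribution to (7).

#### 7.5.4 Integrating over the pieces

Fix $x'$. To a piece $[t,t')$ we attach a function $F\ge0$ on $\mathbb R$ that bounds its factor. Put $F^*(x)=\sup_{|y-x|\le\beta^{-t'}}F(y)$, and let $\Gamma$ be the supremum of the means of $F^*$ over intervals of length $\beta^{-t}$.

For a short piece, $F$ is the capped product. Lemma 2, with $y=\beta^tx$ and the signs given by $x'$, shows that $\Gamma\le8^{\ell/L}$.

For a long piece, let $J$ be its second half. By the minimality of $q$, more than a fraction $1/16$ of the blocks of $J$ are strong, so $\langle\sigma_j\rangle_J\ge2^{-10}$. The factor of the whole piece is at most

$$\exp\big(4h\cdot2|J|\,(1/16+1/64)\big)=\beta^{5|J|/8}.$$

We take $F=\beta^{5|J|/8}\,\mathbf 1\{\langle\sigma_j\rangle_J\ge2^{-10}\}$.

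By (8), $F(x)\neq0$ implies $ax\in E(J,\zeta)$ for some $1\le|a|\le A$, with either $\zeta_j=s(\beta^jx')$ or $\zeta\equiv1$. By Lemma 4, the support of $F$ in an interval of length $3\beta^{-t}$ is covered by $O(1)$ intervals of length $2\beta^{-t-|J|}$. Hence $\Gamma\le C\beta^{-3|J|/8}\le1$ for large $\ell$.

These estimates multiply, with a factor $2$ for each piece. To see this, cover an interval of length $\beta^{-t}$ by consecutive intervals of length $\beta^{-t'}$, of total length at most $2\beta^{-t}$. On each small interval, the supremum of $F$ is at most the mean of $F^*$, and the later pieces are integrated by induction. Thus the product of all the functions $F$ has mean at most

$$2^{n/\ell}\,8^{n/L}\le16^{n/L_1}\tag{15}$$

on every interval of length $\beta^{-t_0}$.

#### 7.5.5 Summing over the rivals

We show that at most $Cn\beta^{n-5|J_0|}$ points $x'\in\mathcal C$ can occur. This is clear if $J_0$ is empty.

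Otherwise $m=k(\xi_0)$, and every harmonic has $k(\xi)\le m$. By (9) and (14), some harmonic $\xi$ belongs to $E(J_0,1)$. Since $7\varepsilon<\eta$, (10) forces

$$k(\xi)<m-5|J_0|.$$

Harmonics parallel to $\xi_0$ have $k(\xi)\ge m-O(1)$. So for large $\ell$ this $\xi$ is not parallel, and (11) applies to it.

Since $|\xi|\le4A$, the last display also gives $\beta^{m-5|J_0|}\ge1/(4A)$. Lemma 4 then covers $E(J_0,1)\cap[-4A,4A]$ by $C\beta^{m-5|J_0|}$ intervals of length $2\beta^{-m}$. By (11), $x'$ lies in a fixed union of $C\beta^{m-5|J_0|}$ intervals of length $C\beta^{-m}$. Each contains at most $Cn\beta^{n-m}$ points of $\mathcal C$, which proves the count.

The factor from the indices in $J_0$ is at most $\beta^{3|J_0|}$. Combine this with the count, the length $C\beta^{-m}$ of the range of $x$, and (12), (13) and (15). Our fixed choice contributes at most

$$Cn\beta^{n-5|J_0|}\cdot\beta^{3|J_0|}\cdot\beta^{-m}\cdot\beta^m\cdot\beta^{3\cdot2^{12}n/R}\cdot16^{n/L_1}.$$

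Summing over all choices, the left side of (7) is at most

$$Cn^3\,\beta^n\,\beta^{3\cdot2^{12}n/R}\,32^{n/L_1},$$

with $C$ independent of $n$. Since $R$ and $L_1$ are arbitrarily large, (7) follows. ∎
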